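# NECESSARY CONDITIONS FOR EQUILIBRIUM PROBLEMS WITH EQUILIBRIUM CONSTRAINTS VIA A SINGLE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, starting from the definitions, of Mordukhovich's necessary conditions for generalized order optimality under abstract equilibrium constraints in finite dimensions. The only tool is a multiplier lemma for inconsistent linear systems over a locally closed set, proved by minimizing one explicit function. The lemma also gives the conditions for generalized equations and for closed preferences when the single-valued data are locally Lipschitzian. The closedness and qualification assumptions are the original ones, and neither an extremal principle nor a calculus rule is quoted. Two clauses of the original theorem need correction. Normality of the multiplier to the ordering set can fail for a discontinuous objective; we prove it when the objective is continuous or the ordering set is a convex cone. One stated equivalence holds in only one direction if the multiplier is prescribed.

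**Keywords:** Equilibrium Constraints, Generalized Order Optimality, Limiting Normals, Multiplier Rules, Penalization.

## 1 Introduction

In many hierarchical models the feasible points of an upper level problem are the equilibria $y\in S(x)$ of a lower level one. A scalar cost leads to *Mathematical Programs with Equilibrium Constraints* (MPECs) [6, 15], while an equilibrium criterion at the upper level leads to *Equilibrium Problems with Equilibrium Constraints* (EPECs). Mordukhovich [11] treated both as multiobjective problems. His main result, [11, Theorem 3.2], gives necessary conditions for generalized order optimality subject to $y\in S(x)$, and [11, Theorem 3.3] is its form for generalized equations.

The proof of the first theorem quotes the extremal principle, two calculus rules from [10], and the coderivative scalarization formula. The second also needs a coderivative estimate for solution maps [12]. The companion results for closed preferences use a further extremal principle, for moving sets [14]. Extensions were obtained in [1, 2, 13]. The most streamlined later treatment known to us is that of Cuong, Kruger and Thao [3, 4]. It gives fuzzy multiplier rules in Banach spaces from separation theorems that rest on Ekeland's principle and subdifferential sum rules.

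In finite dimensions the extremal principle and the basic calculus rule have direct penalty proofs; see [8] and [16, Theorem 6.14]. Even on that route, one argument produces the multiplier, a second one with two successive limits splits it between the objective and the constraint, and a third one scalarizes it.

Here all three tasks are performed by Lemma 2.1. The observation behind this is that *an optimal point and a limiting normal are both described by a linear system that has no solution in a given set near a given point*. The lemma turns any such system into a multiplier, with one minimization and one choice of a convergent subsequence. Each application then consists of writing down the system and transposing it. Sum and chain rules for mappings, coderivatives of solution maps, and iterated limits do not occur.

The ingredients have known origins. Minimizing a residual norm plus a quadratic term is Mordukhovich's method of metric approximations [8]; compare McShane [7]. For equations, the content of Lemma 2.1 is one direction of the coderivative criterion for linear openness [9]. Its moving centers and shrinking radii come from Kruger's weak stationarity [5], and Corollary 2.2 is a form of his characterization of that property. Treating graphs and constraints as separate sets in a product space is also familiar [2, 3]. Our contribution is the reduction of the whole theorem, including its calculus part, to this one elementary statement.

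Two clauses of [11, Theorem 3.2] cannot be kept literally.

- The inclusion $z^*\in N(0;\Theta)$ is asserted there without any continuity of the objective. Example 3.4 shows that this is false. We prove it for objectives continuous at the reference point relative to the feasible set, which covers every later use in [11], and for arbitrary objectives when $\Theta$ is a convex cone.
- Conditions (3.2) and (3.5) are called equivalent there for Lipschitzian objectives. We prove that both hold with a common multiplier. For a prescribed multiplier, (3.2) implies (3.5) but not conversely; the condition equivalent to (3.5) is (3.3).

All the other assertions of that theorem are proved as stated.

Section 2 contains the definitions and the lemma. Section 3 proves the two theorems on generalized order optimality, under the same numbers as in [11]. Section 4 treats closed preferences.

All spaces and their products are Euclidean, $B(c,r)$ is a closed ball, and $A^*$ is the transpose of $A$. We write $r_k\downarrow0$ for a positive sequence tending to zero, and $e_k=o(r_k)$ if $\|e_k\|/r_k\to0$. Conditions on sequences are required only for large $k$.

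## 2 Generalized Normals and a Multiplier Lemma

We use the constructions of [11, Section 2]. For $c\in C$, the *Fréchet normal cone* $\widehat N(c;C)$ consists of the vectors $v$ such that
$$\langle v,c'-c\rangle\le o(\|c'-c\|)\quad\text{as } c'\to c,\ c'\in C.$$
The *limiting normal cone* $N(\bar c;C)$ consists of the limits of sequences $v_k\in\widehat N(c_k;C)$ with $c_k\to\bar c$ in $C$. The *coderivative* of a mapping $F$ and the *subdifferential* of a function $\varphi$ are
$$D^*F(\bar w,\bar z)(z^*):=\{w^*\mid (w^*,-z^*)\in N((\bar w,\bar z);\operatorname{gph}F)\},$$
$$\partial\varphi(\bar w):=\{w^*\mid (w^*,-1)\in N((\bar w,\varphi(\bar w));\operatorname{epi}\varphi)\}.$$
We omit $\bar z$ when $F$ is single-valued.

Two facts are immediate from the definitions. If $c$ is a local minimizer on $C$ of a function $\Phi$ differentiable at $c$, then $-\nabla\Phi(c)\in\widehat N(c;C)$. Also, each component of a Fréchet or limiting normal to a product of sets is a normal of the same kind to the corresponding factor: keep the other components of the point fixed.

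**Lemma 2.1 (multipliers for inconsistent systems).** *Let $C\subset\mathbb R^i$ be locally closed around $\bar c\in C$, let $A:\mathbb R^i\to\mathbb R^j$ be linear, and let $K\subset\mathbb R^j$ be a closed convex cone. Suppose that $c_k\to\bar c$ in $C$, $r_k\downarrow0$, $e_k=o(r_k)$, and*
$$A(c-c_k)\notin e_k+K\quad\text{for all } c\in C\cap B(c_k,r_k).\tag{2.1}$$
*Then there is a unit vector $\lambda$ with $A^*\lambda\in N(\bar c;C)$ and $\langle\lambda,\kappa\rangle\ge0$ for all $\kappa\in K$.*

**Proof.** For large $k$ the set $C\cap B(c_k,r_k)$ is compact. Hence the function
$$\Phi_k(c,\kappa):=\|e_k+\kappa-A(c-c_k)\|+\|e_k\|\,\frac{\|c-c_k\|^2}{r_k^2},$$
which is coercive in $\kappa$, has a minimizer $(\hat c_k,\kappa_k)$ on $(C\cap B(c_k,r_k))\times K$. By (2.1) the residual $\rho_k:=e_k+\kappa_k-A(\hat c_k-c_k)$ is nonzero, so $\Phi_k$ is differentiable at the minimizer. Since the first term is positive and the minimum is at most $\Phi_k(c_k,0)=\|e_k\|$, we have $\|\hat c_k-c_k\|<r_k$. Thus the ball constraint is inactive.

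Put $\lambda_k:=\rho_k/\|\rho_k\|$. Differentiation in $c$, and along the rays $\kappa_k+t\kappa\in K$, $t\ge0$, gives
$$A^*\lambda_k-\frac{2\|e_k\|}{r_k^2}(\hat c_k-c_k)\in\widehat N(\hat c_k;C),\qquad\langle\lambda_k,\kappa\rangle\ge0\quad(\kappa\in K).\tag{2.2}$$
The subtracted vector has norm at most $2\|e_k\|/r_k\to0$, and $\hat c_k\to\bar c$. Any cluster point $\lambda$ of $\{\lambda_k\}$ is as required. $\square$

We shall twice use the following *fixed-center case*. If $e_k\to0$ and $A(c-\bar c)\ne e_k$ for all $c\in C$ in a fixed neighborhood of $\bar c$, then $e_k\neq0$, and the lemma applies with $c_k=\bar c$, $K=\{0\}$, and $r_k=\sqrt{\|e_k\|}$.

The next statement allows a normal produced by the lemma to be fed back into it.

**Corollary 2.2 (limiting normals via inequalities).** *Let $C$ be locally closed around $\bar c\in C$. Then $v\in N(\bar c;C)$ if and only if there are $c_k\to\bar c$ in $C$, $r_k\downarrow0$, and $\eta_k=o(r_k)$ such that*
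$$\langle v,c-c_k\rangle<\eta_k\quad\text{for all } c\in C\cap B(c_k,r_k).\tag{2.3}$$

**Proof.** Let $v_k\in\widehat N(c_k;C)$ with $(c_k,v_k)\to(\bar c,v)$. Choose $r_k\in(0,1/k)$ so that $\langle v_k,c-c_k\rangle<r_k/k$ on $C\cap B(c_k,r_k)$. Then (2.3) holds with $\eta_k:=(1/k+\|v-v_k\|)r_k$. The converse is Lemma 2.1 with $A=\langle v,\cdot\rangle$, $K=\mathbb R_+$, and $e_k=\eta_k$, where necessarily $\lambda=1$. $\square$

**Corollary 2.3 (scalarization).** *If $g$ is a vector function Lipschitz continuous around $\bar w$, then $D^*g(\bar w)(z^*)=\partial\langle z^*,g\rangle(\bar w)$ for every $z^*$. In particular, $D^*g(\bar w)(0)=\{0\}$.*

**Proof.** Let $\varphi:=\langle z^*,g\rangle$, and let $L$ be a local Lipschitz constant for both $g$ and $\varphi$. We check that membership of $w^*$ in either set amounts to the existence of $w_k\to\bar w$, $r_k\downarrow0$, and $\eta_k=o(r_k)$ with
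$$\langle w^*,w-w_k\rangle-\big(\varphi(w)-\varphi(w_k)\big)<\eta_k\quad\text{for all } w\in B(w_k,r_k).\tag{2.4}$$
Clearly (2.4) gives (2.3) for $(w^*,-z^*)$ on $\operatorname{gph}g$ with centers $(w_k,g(w_k))$, and for $(w^*,-1)$ on $\operatorname{epi}\varphi$ with centers $(w_k,\varphi(w_k))$. Conversely, test (2.3) on the graph at $(w,g(w))$. On the epigraph, with centers $(w_k,\mu_k)$, test it at $(w,\mu_k+\varphi(w)-\varphi(w_k))$. In both cases we get (2.4) with radius $r_k/(1+L)$. $\square$

## 3 Necessary Conditions under Generalized Order Optimality

From now on $w=(x,y)\in\mathbb R^n\times\mathbb R^m$, the objective is $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^d$, and $\bar z:=f(\bar w)$.

**Definition 3.1 (generalized order optimality [11]).** *Let $0\in\Theta\subset\mathbb R^d$. A point $\bar w\in\Omega$ is* LOCALLY $(f,\Theta)$-OPTIMAL *on $\Omega$ if, for some neighborhood $U$ of $\bar w$ and some sequence $z_k\to0$,*
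$$f(w)-\bar z+z_k\notin\Theta\quad\text{for all } w\in\Omega\cap U\text{ and all }k.\tag{3.1}$$

We start with the abstract constraint $y\in S(x)$, where $S:\mathbb R^n\rightrightarrows\mathbb R^m$.

**Theorem 3.2 (abstract equilibrium constraints).** *Let $\bar w$ be locally $(f,\Theta)$-optimal on $\Omega:=\operatorname{gph}S$, and let*
$$\mathcal E:=\{(w,z)\mid w\in\Omega,\ f(w)-z\in\Theta\}$$
*be locally closed around $(\bar w,\bar z)$.*

**(i)** *There is $z^*\ne0$ with*
$$(0,-z^*)\in N((\bar w,\bar z);\mathcal E).\tag{3.2}$$

**(ii)** *If $f|_\Omega$ is continuous at $\bar w$, or if $\Theta$ is a convex cone, then every $z^*$ satisfying (3.2) belongs to $N(0;\Theta)$.*

**(iii)** *Every $z^*$ satisfying (3.2) also satisfies*
$$0\in D^*f(\bar w)(z^*)+N(\bar w;\Omega),\tag{3.3}$$
*provided that $f$ is continuous around $\bar w$ and*
$$D^*f(\bar w)(0)\cap\big(-N(\bar w;\Omega)\big)=\{0\}.\tag{3.4}$$

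**(iv)** *If $f$ is Lipschitz continuous around $\bar w$, then (3.4) holds, and (3.3) is equivalent to*
$$0\in\partial\langle z^*,f\rangle(\bar w)+N(\bar w;\Omega).\tag{3.5}$$
*In this case a single $z^*\in N(0;\Theta)\setminus\{0\}$ satisfies (3.2), (3.3), and (3.5).*

Condition (3.4) is the qualification condition of [11], since $-x^*\in D^*S(\bar x,\bar y)(y^*)$ means $-(x^*,y^*)\in N(\bar w;\Omega)$.

**Proof.** (i) By (3.1), the equation $\bar z-z=z_k$ has no solution $(w,z)\in\mathcal E$ with $w\in U$. The fixed-center case of Lemma 2.1, with $C=\mathcal E$ and $A(w,z)=-z$, gives (3.2) for $z^*=\lambda$.

(ii) Take $(w_k^*,-z_k^*)\in\widehat N((w_k,\zeta_k);\mathcal E)$ converging to $(0,-z^*)$, with $(w_k,\zeta_k)\to(\bar w,\bar z)$. Put $\theta_k:=f(w_k)-\zeta_k\in\Theta$. The set $\mathcal E$ contains $(w_k,\zeta_k-(\theta-\theta_k))$ for all $\theta\in\Theta$, whence $z_k^*\in\widehat N(\theta_k;\Theta)$. In the continuous case $\theta_k\to0$. In the conic case $\theta_k+\Theta\subset\Theta$, so $z_k^*\in\widehat N(0;\Theta)$. Either way $z^*\in N(0;\Theta)$.

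(iii) By continuity, $\operatorname{gph}f$ and $\Omega=\{w\mid(w,f(w))\in\mathcal E\}$ are locally closed around $(\bar w,\bar z)$ and $\bar w$, respectively. Corollary 2.2 gives $(w_k,\zeta_k)\to(\bar w,\bar z)$ in $\mathcal E$, $r_k\downarrow0$, and $\eta_k=o(r_k)$ such that
$$-\langle z^*,\zeta-\zeta_k\rangle<\eta_k\quad\text{for all }(w,\zeta)\in\mathcal E\cap B((w_k,\zeta_k),r_k).$$
For every $w\in\Omega$ the point $(w,\zeta_k+f(w)-f(w_k))$ lies in $\mathcal E$. Hence the system
$$w-w'=0,\qquad-\langle z^*,z-f(w_k)\rangle\ge\eta_k$$
has no solution $(w,z,w')\in C:=\operatorname{gph}f\times\Omega$ within distance $r_k$ of $c_k:=(w_k,f(w_k),w_k)$, and $c_k\to(\bar w,\bar z,\bar w)$.

Apply Lemma 2.1 with $A(w,z,w')=(w-w',-\langle z^*,z\rangle)$, $K=\{0\}\times\mathbb R_+$, and $e_k=(0,\eta_k)$. It gives $\lambda=(w^*,\alpha)\ne0$ with $\alpha\ge0$ such that $A^*\lambda=(w^*,-\alpha z^*,-w^*)$ is normal to $C$. Therefore
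$$w^*\in D^*f(\bar w)(\alpha z^*),\qquad-w^*\in N(\bar w;\Omega).$$
Condition (3.4) excludes $\alpha=0$, and division by $\alpha$ yields (3.3).

(iv) This follows from Corollary 2.3 and (i)–(iii). $\square$

Now let the equilibria be given by a generalized equation
$$0\in q(w)+Q(w),\tag{3.6}$$
where $q:\mathbb R^n\times\mathbb R^m\to\mathbb R^l$ and $Q:\mathbb R^n\times\mathbb R^m\rightrightarrows\mathbb R^l$. The lemma applies directly to these data, without passing through Theorem 3.2 or the solution map.

**Theorem 3.3 (constraints given by generalized equations).** *Let $\bar w$ be locally $(f,\Theta)$-optimal on the solution set of (3.6), and put $\bar p:=-q(\bar w)$. Suppose that $f$ and $q$ are Lipschitz continuous around $\bar w$, that $\Theta$ and $\operatorname{gph}Q$ are locally closed around $0$ and $(\bar w,\bar p)$, and that*
$$0\in\partial\langle p^*,q\rangle(\bar w)+D^*Q(\bar w,\bar p)(p^*)\ \Longrightarrow\ p^*=0.\tag{3.7}$$
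*Then some $z^*\in N(0;\Theta)\setminus\{0\}$ and $p^*\in\mathbb R^l$ satisfy*
$$0\in\partial\langle z^*,f\rangle(\bar w)+\partial\langle p^*,q\rangle(\bar w)+D^*Q(\bar w,\bar p)(p^*).\tag{3.8}$$

**Proof.** Let $C:=\operatorname{gph}f\times\operatorname{gph}q\times\operatorname{gph}Q\times\Theta$ and $\bar c:=(\bar w,\bar z;\ \bar w,-\bar p;\ \bar w,\bar p;\ 0)$, and define
$$A(w_1,z;\ w_2,p;\ w_3,p';\ \theta):=(w_1-w_3,\ w_2-w_3,\ \theta-z,\ -p-p').$$
A solution $c\in C$ of $A(c-\bar c)=(0,0,z_k,0)$ gives a solution $w=w_1=w_2=w_3$ of (3.6) with $f(w)-\bar z+z_k=\theta\in\Theta$. By (3.1) there is none with $w\in U$.

The fixed-center case of Lemma 2.1 thus gives $\lambda=(a,b,z^*,p^*)\ne0$ with
$$A^*\lambda=(a,-z^*;\ b,-p^*;\ -a-b,-p^*;\ z^*)\in N(\bar c;C).$$
The last block says that $z^*\in N(0;\Theta)$. By Corollary 2.3 the other blocks say that
$$a\in\partial\langle z^*,f\rangle(\bar w),\qquad b\in\partial\langle p^*,q\rangle(\bar w),\qquad-a-b\in D^*Q(\bar w,\bar p)(p^*).\tag{3.9}$$
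Their sum is (3.8). If $z^*=0$, then $a=0$, hence $p^*=0$ by (3.7), and hence $b=0$. This contradicts $\lambda\ne0$. $\square$

It remains to justify the two corrections announced in Section 1. The first example shows that the hypothesis of Theorem 3.2(ii) cannot be dropped, even if only one suitable multiplier is sought.

**Example 3.4 (a discontinuous objective).** *Let $n=m=1$ and $d=3$. Put $S(x):=\mathbb R$ for $x\ge0$ and $S(x):=\emptyset$ otherwise. Put $f(x,y):=(0,0,1/x)$ for $x>0$ and $f(x,y):=0$ otherwise. Define the closed set*
$$\Theta:=\{(s,t,u)\mid t\le\min\{|s|,h(u)\}\},\qquad h(u):=\begin{cases}1/u,&u\ge1,\\0,&u<1.\end{cases}$$
*Then $\bar w=0$ is locally $(f,\Theta)$-optimal on $\operatorname{gph}S$, and $\mathcal E$ is locally closed around the origin, but no $z^*\in N(0;\Theta)\setminus\{0\}$ satisfies (3.2).*

**Proof.** Condition (3.1) holds with $z_k=(0,1/k,0)$. Near the origin $\Theta$ is the half-space $t\le0$, so $N(0;\Theta)=\{(0,\alpha,0)\mid\alpha\ge0\}$.

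In the region $|x|<1/4$, $|u|<1$, a point $(x,y,s,t,u)$ belongs to $\mathcal E$ exactly when
$$x\ge0,\qquad-t\le|s|,\qquad-t\le\frac{x}{1-ux}.$$
Thus $\mathcal E$ is locally closed. The $x$-derivative of the last fraction is $(1-ux)^{-2}>1/2$. So from any point of $\mathcal E$ in this region, short steps in the direction $(2,0,\sigma,-1,0)$ stay in $\mathcal E$, where $\sigma=1$ if $s\ge0$ and $\sigma=-1$ otherwise.

Every Fréchet normal $(x^*,y^*,s^*,t^*,u^*)$ at such a point therefore satisfies $-t^*\le2|x^*|+|s^*|$. This inequality passes to limiting normals at the origin. For the vector $(0,0,0,-\alpha,0)$ it gives $\alpha\le0$. $\square$

For the second correction, keep $S$ and take $f(x,y)=(-|x|,0)$ and $\Theta=\mathbb R^2_-$. The origin is optimal, with $z_k=(0,1/k)$. The vector $z^*=(1,0)\in N(0;\Theta)$ satisfies (3.5), because $(1,0)\in\partial\langle z^*,f\rangle(0)$ and $(-1,0)\in N(0;\Omega)$. It fails (3.2), because $\mathcal E$ is convex and contains $(1,0,-1,0)$, whose inner product with $(0,0,-1,0)$ is positive.

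## 4 Necessary Conditions under Closed Preferences

The same minimization covers preferences that are not generated by translating one set. Let $\prec$ be a nonreflexive relation on $\mathbb R^d$, and put $\mathcal L(z):=\{u\mid u\prec z\}$.

**Definition 4.1 (closed preferences [11, 14]).** *The relation $\prec$ is* CLOSED *around $\bar z$ if $z\in\operatorname{cl}\mathcal L(z)$ for all $z$ near $\bar z$, and $\operatorname{cl}\mathcal L(u)\subset\mathcal L(z)$ whenever $u\prec z$.*

A feasible point $\bar w$ is *locally optimal* for $\prec$ if no feasible $w$ near $\bar w$ satisfies $f(w)\prec\bar z$. The *extended normal cone* $\widetilde N(\bar z;\operatorname{cl}\mathcal L(\bar z))$ consists of the limits of vectors $z_k^*\in\widehat N(\theta_k;\operatorname{cl}\mathcal L(z_k))$ with $z_k\to\bar z$ and $\theta_k\to\bar z$. The following statement comprises [11, Theorems 4.3 and 4.4].

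**Theorem 4.2 (equilibrium constraints with closed preferences).** *Let $f$ be Lipschitz continuous around $\bar w$, and let $\prec$ be closed around $\bar z$.*

**(i)** *Let $\bar w$ be locally optimal subject to (3.6), where $q$ and $Q$ satisfy the assumptions of Theorem 3.3, including (3.7). Then (3.8) holds for some $p^*$ and some nonzero $z^*\in\widetilde N(\bar z;\operatorname{cl}\mathcal L(\bar z))$.*

**(ii)** *Let $\bar w$ be locally optimal on $\Omega=\operatorname{gph}S$, with $\Omega$ locally closed around $\bar w$. Then (3.5) holds for some nonzero $z^*\in\widetilde N(\bar z;\operatorname{cl}\mathcal L(\bar z))$.*

**Proof.** (i) Choose $z_k\prec\bar z$ with $z_k\to\bar z$. Then $z_k\ne\bar z$, and $z_k\in\operatorname{cl}\mathcal L(z_k)\subset\mathcal L(\bar z)$ for large $k$. Take $A$, $C$, and $\bar c$ from the proof of Theorem 3.3. Replace the last factor of $C$ by $\operatorname{cl}\mathcal L(z_k)$ and the last block of $\bar c$ by $z_k$, and call the results $C_k$ and $c_k$. Put
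$$e_k:=-Ac_k=(0,0,\bar z-z_k,0),\qquad r_k:=\sqrt{\|e_k\|},\qquad K:=\{0\}.$$
For large $k$ the set $C_k\cap B(c_k,r_k)$ is compact. Condition (2.1) holds on it, since $Ac=0$ would give a feasible $w$ near $\bar w$ with $f(w)\prec\bar z$.

Relation (2.2) was derived for each $k$ separately, so it holds with $C_k$ in place of $C$. Let $(a,b,z^*,p^*)$ be a cluster point of the unit vectors $\lambda_k$. In the limit, the first three blocks of (2.2) give (3.9), and the last gives $z^*\in\widetilde N(\bar z;\operatorname{cl}\mathcal L(\bar z))$. As before, (3.9) yields (3.8) and $z^*\ne0$.

(ii) Apply (i) with $l=1$, $q=0$, and $\operatorname{gph}Q=\Omega\times\mathbb R$. Here $D^*Q(\bar w,0)(p^*)$ is empty for $p^*\ne0$ and is contained in $N(\bar w;\Omega)$ for $p^*=0$. Hence (3.7) holds, and (3.8) gives (3.5). $\square$

The results for composite potentials and fields in [11, Theorems 3.4–3.6] are derived there by inserting second-order and coderivative chain rules into Theorem 3.3. We have not reproved those rules. Our argument uses finite dimensionality for the existence of a minimizer and of a nonzero cluster point, so it makes no claim about the infinite-dimensional theory in [3, 4, 13].
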